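# Conformal Prediction with Missing Values beyond MCAR: Sharp Rates under Stochastic Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

With $d$ covariates there are $2^d$ patterns of missing values, or masks, and a prediction set should keep its nominal coverage given each of them. This is possible when values are missing completely at random (MCAR). For general mechanisms it forces uninformative sets on rare masks. We ask whether MCAR can be replaced by stochastic domination, the assumption that prediction errors grow when more features are missing.

We first disprove the conjecture of Zaffran et al. (2023) that domination makes nested masking valid. We also show that domination alone still requires $2^{\Omega(\sqrt d)}$ observations. This changes once individuals differ in their propensity to have missing values. Let the mask be an arbitrary unknown monotone function of $N\ge d$ latent causes whose log-odds share a random effect of size $\sigma$. It may depend on the covariates and the response in any way compatible with domination. We prove that the minimax probability of meeting a mask on which the prediction set is invalid, or noticeably larger than the oracle set, is of order
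$$\frac{\log d\,\log N}{\sigma\log n}.$$
For $N$ polynomial in $d$, therefore, $d^{\Theta(\log d)}$ observations are necessary and sufficient. Under a further positive dependence condition, a greedy conformal procedure needs only $n\gg\log d$.

## 1 Introduction

Conformal prediction (CP; Vovk et al., 2005) turns any predictor into sets that contain the response with probability at least $1-\alpha$. When covariates are incomplete, this average can hide severe undercoverage of the individuals with the poorest records. Zaffran et al. (2023) therefore introduced *mask-conditional validity* (MCV):
$$\mathbb P\big(Y\in\widehat C(X,m)\mid M=m\big)\ge 1-\alpha\quad\text{for every mask }m.\tag{1}$$
Their missing data augmentation (CP-MDA) achieves (1) when $M$ is independent of $(X,Y)$. They list going beyond MCAR as their first open direction.

Later work shows why this is difficult. Zaffran et al. (2024) prove that (1) forces uninformative sets on rare masks if either MCAR or $Y\perp M\mid X$ is dropped. Fan et al. (2025) obtain (1) for general mechanisms from mask-specific likelihood ratios, whose estimation error enters the coverage. Fan et al. (2026) guarantee coverage given single entries of the mask, with approximate bounds for whole masks. Closest to us, Moayedikia (2026) pools calibration points along mask inclusion under quantile dominance. In high dimension, however, the test mask is typically comparable to none of the calibration masks, and there is nothing to pool.

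### Contributions

We determine what stochastic domination gives in this regime.

Section 3 refutes the conjecture that it makes CP-MDA-Nested valid. Section 4 shows that it cannot give informative sets on *every* mask. Even *most* masks require $2^{\Omega(\sqrt d)}$ observations when entries go missing independently.

Our main contribution is in Section 5. We assume that individuals have a continuously distributed propensity to miss values, and leave the law of the mask otherwise nonparametric. Neither MCAR, MAR nor $Y\perp M\mid X$ is assumed. We find the minimax rate up to constants (Theorem 5.3). It rests on a new approximation theorem: one small dictionary approximates every monotone function under every mask law of the model (Theorem 5.2).

Section 6 treats totally positive mask laws. There, coverage given the whole mask is controlled by the covariances between the score and single mask entries. This yields a near-linear-time procedure whose sample size is logarithmic in $d$.

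The paper is theoretical, and all proofs are in the appendices.

## 2 Background

**Background on missing values.** We observe $n$ i.i.d. copies of $(X_{\mathrm{obs}(M)},M,Y)$, where $M\in\{0,1\}^d$, $d\ge2$, and $M_j=1$ means that $X_j$ is missing. The test point $(X,M,Y)$ is one more independent copy. Vectors are ordered coordinatewise, *monotone* means nondecreasing, and $|m|=\sum_jm_j$. We write $\nu$ for the law of $M$ and $n'=\lfloor n/2\rfloor$. The letters $C,c$ denote positive absolute constants.

**Background on split conformal prediction.** We fix a score $s(x,m,y)$ that depends on $x$ only through its observed entries, for instance one fitted on separate data. After an increasing transformation it takes values in $[0,1]$. Put
$$S=s(X,M,Y),\qquad F_m(t)=\mathbb P(S\le t\mid M=m),\qquad q_\beta(m)=\inf\{t:F_m(t)\ge\beta\}.$$
The oracle set is $\{y:s(x,m,y)\le q_{1-\alpha}(m)\}$. The *conformal $\beta$-quantile* of $k$ numbers is the $\lceil\beta(k+1)\rceil$-th smallest, and is set to $1$ if this index exceeds $k$.

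**Assumption 1 (Stochastic domination).** If $m\le m'$ have positive probability, then $q_\beta(m)\le q_\beta(m')$ for all $\beta\in(0,1)$.

This is the counterpart, for scores, of Assumption 4 of Zaffran et al. (2023), which concerns conditional quantiles of $Y$.

*Example.* Let the entries of $M$ be independent given a latent severity $\Theta$, with probabilities increasing in $\Theta$. Let $Y=b^\top X+\tau(\Theta)\xi$, where $\tau>0$ is increasing, $X$ is Gaussian, $\xi\sim\mathcal N(0,1)$, and $X$, $\xi$, $(\Theta,M)$ are independent. Given $M=m$ and $\Theta=\theta$, the residual of the Bayes predictor is centered Gaussian with variance $\operatorname{Var}(b^\top X\mid X_{\mathrm{obs}(m)})+\tau(\theta)^2$. This variance is monotone, and the posterior of $\Theta$ increases stochastically with $m$. So the absolute residual satisfies Assumption 1, although $M$ is not independent of $(X,Y)$.

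## 3 Warm-up: domination does not repair nested masking

For a test mask $m$, CP-MDA-Nested evaluates calibration point $k$ and the test point under the common mask $m\vee M^{(k)}$. It adds the calibration score to the upper quantile predicted at the test point. The upper end of the interval is the $(1-\alpha)(1+1/n)$ empirical quantile of these sums, and the lower end is symmetric.

Zaffran et al. (2023, Section 5.2) conjecture that this interval is MCV under MCAR and their Assumptions 1–4. These are exchangeability, symmetric imputation, $Y\perp M\mid X$, and domination of the quantiles.

**Proposition 3.1 (The conjecture fails).** Let $\alpha<a<2\alpha<1$. There are a distribution with $d=2$, an imputation and quantile regressors that satisfy all these hypotheses, as well as Assumption 1, and for which
$$\limsup_{n\to\infty}\ \mathbb P\big(Y\in\widehat C^{\,\mathrm{Nested}}(X,m)\mid M=m\big)\le1-a\qquad\text{at }m=(0,0).$$

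The level $1-2\alpha$ proved by Zaffran et al. (2024, Theorem 4.3) is thus sharp even under domination. The example (Appendix A) uses badly fitted regressors, which the conjecture allows. It adapts the antithetic construction behind the factor two for averaged p-values (see Vovk and Wang, 2020).

## 4 Challenge: domination alone is not enough

**Definition 4.1 (Failure rate).** Fix $0<\varepsilon<\alpha$. Given a fitted map $\widehat C$, a mask $m$ is *well calibrated* if
$$\mathbb P\big(Y\in\widehat C(X,m)\mid M=m,\widehat C\big)\ge1-\alpha$$
and, for all $x$,
$$\widehat C(x,m)\subseteq\{y:s(x,m,y)\le q_{1-\alpha+\varepsilon}(m)+\varepsilon\}.$$
The *failure rate* $\delta$ of a method is the probability that the test mask is not well calibrated. It is taken over the data, the method's randomness and the test mask.

The first requirement is (1) at $m$, conditionally on the data. The second forbids obtaining it by enlarging every set.

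Our lower bounds use the following laws. Fix any $a\in(0,1/4]$. For $f:\{0,1\}^d\to\{0,1\}$, the law $P_{\nu,f}$ has $X=0$ and $M\sim\nu$. The response is uniform on $[-1,1]$ if $f(M)=1$, and on $[-a,a]$ otherwise. The score is $\min(|y|,1)$. Assumption 1 holds whenever $f$ is monotone.

**Proposition 4.2 (Three obstructions).** Let $\alpha\le1/3$.

1. If a method satisfies (1) under $P_{\nu,f}$ for all monotone $f$, then under $P_{\nu,0}$ its expected length at any mask $m$ with $\nu(m)>0$ is at least $2\big(1-\alpha-n\,\mathbb P(M\ge m)\big)$.
2. If $\nu$ is uniform and $1\le n\le2^{\sqrt d-4}$, every method has $\delta\ge1/32$ under $P_{\nu,f}$ for some monotone $f$.
3. For any $\nu$, every method has $\delta\ge\frac12\big(1-n\max_m\nu(m)\big)$ under $P_{\nu,f}$ for some $f$, not necessarily monotone.

Item 1 follows the argument of Zaffran et al. (2024) and explains why a small share of masks must be given up. Item 2 adapts the classical lower bounds for learning monotone functions (Talagrand, 1996; Bshouty and Tamon, 1996; Blum et al., 1998). Item 3 shows that domination cannot be dropped.

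The obstruction in item 2 needs all individuals to miss nearly the same fraction of their features. We now remove this feature.

## 5 Achieving MCV on most masks at the optimal rate

### 5.1 Shared propensity

**Model 5.1 (Shared propensity).** Let $N\ge d$ and $\sigma\in(0,1]$. The law $\nu$ is a mixture of at most $N$ laws, called *sites*. Each site is the law of
$$M=\Psi(Z_1+\sigma\Theta,\dots,Z_N+\sigma\Theta,\ \Theta).$$
Here $\Theta$ is uniform on $[0,1]$, the *causes* $Z_i$ are standard logistic, and all are independent. The map $\Psi:\mathbb R^N\times[0,1]\to\{0,1\}^d$ is monotone and measurable, and may depend on the site.

The sites, the causes and $\Theta$ are unobserved. The maps $\Psi$ and the mixture weights are unknown. The model restricts only the marginal law of the mask and says nothing about its link with $(X,Y)$.

Any random effect $V$ with density at most $1/\sigma$ equals, in law, $\sigma\Theta$ plus a monotone function of $\Theta$. The model therefore contains:

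- logistic missingness with arbitrary feature effects and a random intercept $V$;
- $N$ devices that fail according to such a law, each erasing an arbitrary set of features;
- cascades in which the log-odds of $M_j$ is $V$ plus any monotone function of $M_1,\dots,M_{j-1}$, including dropout;
- pooled data from hospitals with unrelated mechanisms of these kinds.

For a known law, learning reduces to finding a small net of the function class (Benedek and Itai, 1991). Here the law is unknown and the causes are hidden. The next theorem shows that one net serves the whole model.

**Theorem 5.2 (Universal dictionary).** For every integer $L\ge1$ there is a finite set $\mathcal H$ of monotone functions $\{0,1\}^d\to[0,1]$, depending only on $(d,N,\sigma,L)$, with
$$\log|\mathcal H|\le\exp\Big(C\,\frac L\sigma\,\log(dL)\,\log\frac{NL}{\sigma}\Big),$$
such that for every $\nu$ in Model 5.1 and every monotone $f:\{0,1\}^d\to[0,1]$,
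$$\min_{h\in\mathcal H}\ \mathbb E_\nu|f(M)-h(M)|\le 56/L.$$

The proof (Appendix B) approximates $\nu$ only in stochastic order. A small rise in propensity outweighs a small resampling of the causes. Each mask entry is thus squeezed between its values at two nearby propensities by a function that is exponentially close to low degree. Two instances with nearly the same such functions have interlaced mask laws, and monotonicity transfers one target to the other.

Bshouty and Tamon (1996) learn monotone functions under product laws with $2^{\tilde O(\sqrt d)}$ samples. Chandrasekaran et al. (2026) extend this to high-temperature Ising models. Model 5.1 assumes no mixing. That a varying bias makes monotone functions stable goes back to Russo (1982), and Kalai et al. (2009) used example-specific biases to learn polynomials.

**Algorithm 1 (CP-Dictionary).** Let $\beta=1-\alpha+\varepsilon/2$ and $L=\max\{1,\lfloor c_0\sigma\log n/(\log d\log N)\rfloor\}$, where $c_0$ is a small absolute constant.

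1. Take disjoint subsamples $\mathrm{Sel}$ and $\mathrm{Cal}$ of size $n'$.
2. Let $\hat h$ minimize over $\mathcal H$ the level-$\beta$ pinball loss of $S^{(k)}-h(M^{(k)})$ on $\mathrm{Sel}$.
3. Let $Q$ be the conformal $(1-\alpha)$-quantile of $S^{(k)}-\hat h(M^{(k)})$ on $\mathrm{Cal}$.
4. Output $\widehat C(x,m)=\{y:s(x,m,y)\le\hat h(m)+\max(Q,\varepsilon/2)\}$.

By the usual split conformal argument, the output is marginally valid for every distribution.

### 5.2 Guarantees in finite sample

**Theorem 5.3 (Minimax failure rate).**

1. Under Assumption 1 and Model 5.1, for $4\le n\le e^d$, Algorithm 1 satisfies
$$\delta\le\frac{C}{\varepsilon^2}\cdot\frac{\log d\,\log N}{\sigma\log n}.$$
2. Let $\alpha\le1/3$, let $d$ exceed an absolute constant, and let $n\ge2$ and $\max(\log n,\log N)\le d^{1/10}$. For every method there is a distribution satisfying Assumption 1 and Model 5.1 under which
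$$\delta\ge\frac1{440}\min\Big\{1,\ \frac{\log d\,\log N}{\sigma\log n}\Big\}.$$

In this range, for fixed $\varepsilon$ and a target $\delta<1/440$, the sample complexity is
$$\exp\Big(\Theta\Big(\frac{\log d\,\log N}{\sigma\delta}\Big)\Big).$$
Any fixed heterogeneity $\sigma>0$ thus replaces the barrier $2^{\Omega(\sqrt d)}$ by $d^{\Theta(\log d)}$ when $N$ is polynomial in $d$.

The upper bound uses Assumption 1 only at the level $\beta$. The lower bound (Appendix C) applies to arbitrary prediction sets, and its failures are large ones. The set either undercovers, or has length at least $2(1-\alpha)$ while $|Y|\le a$.

## 6 Towards dimension-free calibration

Algorithm 1 is not computationally efficient. The following submodel, with $N=d$, admits a simple procedure and a much smaller dependence on $d$.

**Model 6.1 (Totally positive masks).** The variable $\Theta$ is uniform on $[0,1]$. Given $\Theta=\theta$, the mask has a positive law $\nu_\theta$. Let $\ell_j(m,\theta)$ be the log-odds under $\nu_\theta$ that $M_j=1$, given that the other entries agree with $m$. For some $\sigma\in(0,1]$ and $\Lambda\ge1$, each $\ell_j(m,\theta)-\sigma\theta$ is monotone in $(m,\theta)$, and $|\ell_j|\le\Lambda$.

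Interactions of any order are allowed. For a set $J$ of features, define
$$c_j(J)=\mathbb E\operatorname{Cov}(S,M_j\mid M_J),\qquad \eta(J)=\max_jc_j(J),$$
$$H(J)=\mathbb E\int_0^1\big(\mathbb P(S\le t\mid M)-\mathbb P(S\le t\mid M_J)\big)^2dt.$$
The quantity $H(J)$ measures what is lost, over all $2^d$ masks, by calibrating on $M_J$ only. The quantity $\eta(J)$ involves just $d$ covariances.

**Theorem 6.2 (From single entries to whole masks).** Under Assumption 1 and Model 6.1, for every $J$,
$$H(J)\le\frac{C\Lambda}{\sigma\log(1/\eta(J))}.$$

The proof (Appendix D) builds on the influence inequalities of Kahn et al. (1988), Bourgain et al. (1992), Friedgut (1998) and Graham and Grimmett (2006). For product laws, Dinur and Safra (2005) combined Russo's formula with Friedgut's theorem at a well-chosen bias. We need a single set of entries that works for the whole mixture over $\theta$.

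**Algorithm 2 (CP-Greedy).** Let $\bar n=n/\log(2d)$ and $r=\min\{d,\lfloor\frac12\log_2\bar n\rfloor\}$.

1. Take disjoint subsamples $\mathrm{Sel}$ and $\mathrm{Cal}$ of size $n'$, and set $J=\emptyset$.
2. Repeat $r$ times: add to $J$ the $j\notin J$ that maximizes $\hat c_j(J)$, the value of $c_j(J)$ under the empirical law of $\mathrm{Sel}$.
3. Let $Q(m)$ be the conformal $(1-\alpha+\varepsilon/2)$-quantile of the scores in $\mathrm{Cal}$ whose masks agree with $m$ on $J$.
4. Output $\widehat C(x,m)=\{y:s(x,m,y)\le Q(m)+\varepsilon/2\}$.

The algorithm runs in time $O(nd\log n)$ and uses neither $\sigma$ nor $\Lambda$. It is a Mondrian conformal predictor, so it is valid given $M_J$ for every distribution. You et al. (2026) calibrate on a selected missingness indicator, and Blanc et al. (2020) analyze greedy trees for monotone targets under product laws.

**Theorem 6.3.** Under Assumption 1 and Model 6.1, if $\bar n\ge100$, Algorithm 2 satisfies
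$$\delta\le\frac{C\Lambda}{\sigma\varepsilon^3\log\log\bar n}.$$
In particular, for fixed $\sigma,\Lambda,\varepsilon$, we have $\delta\to0$ uniformly whenever $n/\log d\to\infty$.

## 7 Conclusion and perspectives

Stochastic domination does not validate nested masking. On most masks it can replace both MCAR and $Y\perp M\mid X$, provided individuals differ in how much they miss. The worst-case rate is logarithmic in $n$, and Theorem 5.3 shows that no method improves on it.

We leave three questions open: (1) the best dependence on $\varepsilon$, (2) whether an efficient algorithm attains the rate of Theorem 5.3, and (3) the exact rate in Model 6.1.

# Appendices

Appendix A gives the counterexample of Section 3. Appendix B proves the upper bounds of Section 5. Appendix C proves all the lower bounds. Appendix D proves the results of Section 6.

## A Nested masking

*Proof of Proposition 3.1.* Take $0<\tau<\alpha-a/2$. Let $X_1,X_2$ be uniform on $[0,1]$, $Y$ uniform on $[0,\tau]$, and $M_2$ a fair bit, all independent. Let $M_1=0$. The mechanism is MCAR. Since $Y$ is independent of $(X,M)$, its conditional quantiles depend on neither.

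Impute by the constant $-1$, so that $m_2$ is a function of the imputed vector. Set $\psi(u,0)=u$, and
$$\psi(u,1)=u\ \text{ if }u\le1-a,\qquad\psi(u,1)=2-a-u\ \text{ if }u>1-a.$$
Both maps preserve the uniform law. Use the regressors $\hat q_{\rm low}=-2$ and $\hat q_{\rm up}=-\psi(x_1,m_2)$. The score $\max(\hat q_{\rm low}-Y,\,Y-\hat q_{\rm up})$ equals $Y+\psi(X_1,M_2)$. It has the same law under both masks, so all the hypotheses hold.

For a complete test point, the sums that define the upper end are
$$z_k=Y^{(k)}+\psi(X^{(k)}_1,M_2^{(k)})-\psi(X_1,M_2^{(k)}).$$
They are i.i.d. given the test point. If $X_1>1-a$, then
$$\mathbb P(z_k<Y\mid X,Y)\ge\tfrac12\big(\psi(X_1,0)+\psi(X_1,1)\big)-\tau=1-\tfrac a2-\tau>1-\alpha.$$
By the law of large numbers, the upper end is then below $Y$ with probability tending to one. The event $X_1>1-a$ has probability $a$. ∎

## B Upper bounds under a shared propensity

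### B.1 Proof of Theorem 5.2

We may assume $L\ge3$, since otherwise $\mathcal H=\{0\}$ works. Set
$$\tau=\frac{\sigma}{3L},\qquad\zeta=\frac1{dL},\qquad R=\log\frac{4N}\zeta,\qquad D=\Big\lceil\frac4\tau\log\frac1\zeta\Big\rceil,\qquad\theta_l=\frac lL.$$
Adding a scalar to a vector means adding it to every coordinate.

**Step 1: resampling is dominated by a shift.** Independently for each $i$, let $Z_i'$ equal $Z_i$ with probability $1-\tau$, and be an independent logistic variable otherwise. Let $Z^-=Z\wedge Z'$ and $Z^+=Z\vee Z'$. With $p=\mathbb P(Z_i>z)$,
$$\mathbb P(Z_i^+>z)=p+\tau p(1-p),\qquad\mathbb P(Z_i+2\tau>z)=p+p(1-p)\frac{e^{2\tau}-1}{1+p(e^{2\tau}-1)}.$$
The last fraction is at least $1-e^{-2\tau}\ge\tau$. Thus $Z_i^+$ is stochastically smaller than $Z_i+2\tau$. By symmetry, $Z_i^-$ is stochastically larger than $Z_i-2\tau$. Coordinatewise quantile transforms give vectors $\underline Z$ and $\overline Z$, each distributed as $Z$, with
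$$\underline Z-2\tau\le Z^-\le Z^+\le\overline Z+2\tau.\tag{2}$$

**Step 2: a smoothing operator with a small range.** Let $[z]$ be the point of $\tau\mathbb Z\cap[-R,R]$ nearest to $z$. There are $\kappa\le2R/\tau+1$ such points. Let $V_i$ be $Z_i$ or $Z_i'$ according to independent fair coins. For $g:\mathbb R^N\to[0,1]$ put
$$\mathsf Ag=\mathbb E\big[g([V_1],\dots,[V_N])\mid Z,Z'\big].$$
Let $E_0$ be the event that all $|Z_i|$ and $|Z_i'|$ are at most $R$. Its probability is at least $1-4Ne^{-R}=1-\zeta$. On $E_0$, every monotone $g$ satisfies
$$g(Z^--\tau)\le\mathsf Ag\le g(Z^++\tau).\tag{3}$$

Take an orthonormal basis $\varphi_0=1,\varphi_1,\dots,\varphi_{\kappa-1}$ for the law of $[Z_1]$. Let $\varphi_u$, $u\in\{0,\dots,\kappa-1\}^N$, be the tensor basis, and let $|u|$ count the nonzero entries of $u$. Then
$$\mathsf A\varphi_u=\prod_{i:u_i\ne0}\frac{\varphi_{u_i}([Z_i])+\varphi_{u_i}([Z_i'])}2.$$
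For $v,v'\ge1$ we have $\mathbb E\,\varphi_v([Z_i])\varphi_{v'}([Z_i'])=(1-\tau)\mathbf 1_{v=v'}$. Hence the $\mathsf A\varphi_u$ are orthogonal, with squared norms $(1-\tau/2)^{|u|}$.

Dropping the terms with $|u|>D$ therefore changes $\mathsf Ag$ by at most $e^{-\tau D/4}\le\zeta$ in $L^2$. What remains lies in the unit ball of a fixed space of dimension at most $(N\kappa)^D$. A $\zeta$-net of this ball gives a set $\mathcal N$ with
$$\log|\mathcal N|\le(N\kappa)^D\log(3/\zeta)$$
such that every $\mathsf Ag$ is within $2\zeta$ of $\mathcal N$ in $L^2$.

**Step 3: the dictionary.** An *instance* consists of $N$ site maps, with repetitions allowed, and a monotone $f:\{0,1\}^d\to[0,1]$. For each site map $\Psi$ and each $1\le l\le L-1$, define the monotone functions
$$g_{l,j}(z)=\Psi_j(z+\sigma\theta_l,\theta_l)\quad(1\le j\le d),\qquad g_{l,0}(z)=f\big(\Psi(z+\sigma\theta_l,\theta_l)\big).$$
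The *signature* of the instance lists, over all sites, $l$ and $j$, the point of $\mathcal N$ nearest to $\mathsf Ag_{l,j}$, with ties broken in a fixed way. For each signature that occurs, choose one instance having it, and put its function $f$ in $\mathcal H$.

Then $\log|\mathcal H|\le NL(d+1)\log|\mathcal N|$. Since $\kappa\le(NL/\sigma)^C$ and $D\le C(L/\sigma)\log(dL)$, this is the claimed size.

**Step 4: equal signatures give close functions.** Fix an instance, and mark its representative with tildes. It suffices to bound $\mathbb E|f(M)-\tilde f(M)|$ at each site, so fix one. Let
$$\mu(\theta)=\mathbb Ef\big(\Psi(Z+\sigma\theta,\theta)\big),\qquad\tilde\mu(\theta)=\mathbb E\tilde f\big(\tilde\Psi(Z+\sigma\theta,\theta)\big).$$
Both are monotone with values in $[0,1]$. Fix $l$, and define
$$M^\pm=\Psi(Z^\pm\pm\tau+\sigma\theta_l,\theta_l),\qquad\tilde M^\pm=\tilde\Psi(Z^\pm\pm\tau+\sigma\theta_l,\theta_l).$$
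Put $\Delta=\tilde f(\tilde M^+)-\tilde f(\tilde M^-)\ge0$. Since $3\tau=\sigma/L$, (2) gives
$$\mu(\theta_{l-1})\le\mathbb Ef(M^-)\le\mathbb Ef(M^+)\le\mu(\theta_{l+1}),\qquad\mathbb E\Delta\le\tilde\mu(\theta_{l+1})-\tilde\mu(\theta_{l-1}).\tag{4}$$

Let $e_j=|\mathsf Ag_{l,j}-\mathsf A\tilde g_{l,j}|$. Equal signatures give $\|e_j\|_2\le4\zeta$. Let $E$ be the event that $E_0$ holds and $e_j<1$ for all $1\le j\le d$. Then $\mathbb P(E^c)\le\zeta+16d\zeta^2\le17\zeta$.

On $E$, (3) gives $M_j^-\le\tilde M_j^++e_j$ and $\tilde M_j^-\le M_j^++e_j$. The entries are bits, so
$$M^-\le\tilde M^+,\qquad\tilde M^-\le M^+.\tag{5}$$
For $j=0$, (3) gives on $E$
$$\tilde f(\tilde M^-)\le f(M^+)+e_0,\qquad f(M^-)\le\tilde f(\tilde M^+)+e_0.\tag{6}$$

Now let $2\le l\le L-1$ and $\theta\in[\theta_{l-2},\theta_{l-1}]$. Realize the mask at propensity $\theta$ as $M=\Psi(\underline Z+\sigma\theta,\theta)$. By (2), $M\le M^-$. On $E$, (5) and (6) give
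$$\tilde f(M)\le\tilde f(\tilde M^+)=\tilde f(\tilde M^-)+\Delta\le f(M^+)+e_0+\Delta.$$
Since $f(M^+)\ge f(M)$, (4) yields
$$\mathbb E\big(\tilde f(M)-f(M)\big)_+\le\mu(\theta_{l+1})-\mu(\theta_{l-2})+\tilde\mu(\theta_{l+1})-\tilde\mu(\theta_{l-1})+21\zeta.$$
Integrate over $\theta$. The differences telescope to at most $5/L$. The omitted values $\theta>\theta_{L-2}$ have mass $2/L$. Hence $\mathbb E(\tilde f-f)_+\le7/L+21\zeta\le28/L$.

For the other sign, let $1\le l\le L-2$ and $\theta\in[\theta_{l+1},\theta_{l+2}]$. Realize the mask as $M=\Psi(\overline Z+\sigma\theta,\theta)\ge M^+$. On $E$,
$$\tilde f(M)\ge\tilde f(\tilde M^-)=\tilde f(\tilde M^+)-\Delta\ge f(M^-)-e_0-\Delta.$$
The same summation gives $\mathbb E(f-\tilde f)_+\le28/L$. ∎

### B.2 Proof of Theorem 5.3, item 1

If the floor in the definition of $L$ is zero, the claimed bound exceeds one for $C\ge1/c_0$. Otherwise $\log n\le d$ gives $L/\sigma\le d\le N$ for small $c_0$. Theorem 5.2 then gives $\log|\mathcal H|\le n^{4Cc_0}\le\sqrt n$.

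At mask $m$, the excess pinball risk of a value $u$ is
$$e_m(u)=\int_{q_\beta(m)}^u\big(F_m(t)-\beta\big)dt\in\big[0,\ |u-q_\beta(m)|\big].$$
Extend $q_\beta$ to all masks by taking its maximum over the smaller masks of positive probability, or $0$ if there is none. The extension is monotone. Put $\mathcal E=\sum_m\nu(m)e_m(\hat h(m))$. Theorem 5.2 and Hoeffding's maximal inequality give
$$\mathbb E\mathcal E\le\frac{56}L+\sqrt{\frac{\log|\mathcal H|}{2n'}}\le\frac CL.$$

Monotonicity of $F_m$ gives
$$e_m(u)\ge\tfrac\varepsilon2\big(\beta-F_m(u+\tfrac\varepsilon2)\big)_+.\tag{7}$$
So $e_m(u)\ge\varepsilon^2/4$ if $F_m(u+\varepsilon/2)<1-\alpha$. The same holds if $u+\varepsilon/2>q_{1-\alpha+\varepsilon}(m)+\varepsilon$, because then $F_m\ge\beta+\varepsilon/2$ on $[u-\varepsilon/2,u]$. By Markov's inequality,
$$\delta\le4\,\mathbb E\mathcal E/\varepsilon^2+\mathbb P(Q>\varepsilon/2).$$

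Condition on $\mathrm{Sel}$, and suppose $\mathcal E\le\varepsilon^2/8$. By (7), a calibration point satisfies $S\le\hat h(M)+\varepsilon/2$ with probability at least $1-\alpha+\varepsilon/4$. The event $Q>\varepsilon/2$ requires fewer than $(1-\alpha)n'+1$ such points. For $n'\ge8/\varepsilon$, Chebyshev's inequality bounds its probability by $16/(n'\varepsilon^2)$, and for smaller $n'$ this bound is trivial. Therefore
$$\delta\le\frac{12\,\mathbb E\mathcal E+16/n'}{\varepsilon^2}\le\frac C{\varepsilon^2L}.\qquad∎$$

## C Lower bounds

### C.1 Reduction to guessing a label

Work under $P_{\nu,f}$ with $\varepsilon<\alpha\le1/3$. If $m$ is well calibrated and $f(m)=1$, the set has length at least $2(1-\alpha)$. If $m$ is well calibrated and $f(m)=0$, its length is at most $2(a+\varepsilon)<2(1-\alpha)$.

The responses can be simulated from the labels $f(M^{(k)})$. So any method gives a rule that guesses $f(M)$ from $M$ and $n$ labeled masks, with error probability at most $\delta$. It suffices to bound this error from below for a random pair $(\nu,f)$, since some fixed pair does at least as badly as the average.

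### C.2 Proof of Proposition 4.2

*Item 1.* Take $f(m')=\mathbf 1\{m'\ge m\}$. Under $P_{\nu,f}$, (1) says that the expected fraction of $[-1,1]$ covered by $\widehat C(0,m)$ is at least $1-\alpha$. The samples under $P_{\nu,f}$ and $P_{\nu,0}$ are within $n\mathbb P(M\ge m)$ in total variation.

*Item 2.* Let $k=\lfloor\sqrt d\rfloor$, so that $n\le2^{k-3}$. Form $k$ disjoint groups of $k$ features. Draw $2^{k-3}$ independent *terms*, each containing one uniform feature from every group. A mask *satisfies* a term if it misses all the features of that term. Give each term an independent fair bit, and let $f(m)=1$ if $m$ satisfies a term whose bit is $1$.

Let $W$ count the terms satisfied by the test mask. Then $\mathbb EW=1/8$ and $\mathbb EW(W-1)\le(1+1/k)^k/64\le e/64$. So $\mathbb P(W=1)\ge1/8-e/64$. Some term is satisfied by both the test mask and a training mask with probability at most $n2^{-k}/8\le1/64$.

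With probability at least $1/8-(e+1)/64>1/16$, the test label is therefore a fair bit on which the data do not depend.

*Item 3.* Let the values $f(m)$ be independent fair bits. The test mask is absent from the sample with probability at least $1-n\max_m\nu(m)$. ∎

### C.3 Proof of Theorem 5.3, item 2

The label will indicate whether a block from a huge secret family is entirely missing. Without knowing the family, a few planted blocks cannot be told from background missingness. Below, $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

**Construction.** Put
$$d_1=\lfloor d/4\rfloor,\qquad b=\lfloor d^{1/4}\rfloor,\qquad w=5+\Big\lceil\frac{5\log n}{\log N}\Big\rceil,\qquad G=\Big\lfloor\frac N{2w}\Big\rfloor.$$
For large $d$ we have $G\ge N^{4/5}$ and $w/\sqrt G=o(1)$.

Thresholding $Z_i+\sigma\theta$ gives a bit whose log-odds is $\sigma\theta$ plus any chosen constant. We use $1+d_1+wG\le N$ such bits:

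- a *signal* $B$ and a *background* $\xi\in\{0,1\}^{d_1}$, whose bits have log-odds $\sigma\theta-1$ and hence probability $p(\theta)\in[1/4,1/2]$;
- $w$ groups of $G$ *triggers*, each active with odds $e^{\sigma\theta}/\sqrt G$.

Let $\pi(\theta)$ be the probability that a trigger is active. Then $\pi(0)\ge1/(2\sqrt G)$, $\pi(\theta)\le e^{\sigma\theta}\pi(0)$, and $\pi(1)\le N^{-1/5}$.

Let $K=\lceil100\,\pi(0)^{-w}\rceil$, so that $\log K=O(d^{1/10})$. Independently for each $i\le K$, draw:

- a *key*, consisting of one uniform trigger from every group;
- a *block* $T_i\in\{0,1\}^{d_1}$, the indicator of $b$ indices drawn uniformly with replacement.

A key *fires* if all its triggers are active. Features beyond $d_1$ are always observed. On the others, define
$$M=\xi\vee\Big(B\cdot\bigvee_{i:\ \text{key }i\text{ fires}}T_i\Big),\qquad f(m)=\mathbf 1\{m\ge T_i\text{ for some }i\le K\}.$$
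For every draw of keys and blocks, $M$ follows Model 5.1 with one site, and $f$ is monotone.

Let $\omega=\min\{1,\log d/(8\sigma w)\}$. Condition on the test point having a propensity $\theta\le\omega$.

**(a) Some key fires.** Let $W$ count the keys that fire at the test point. Its mean $\mu=K\pi(\theta)^w$ lies in $[100,\,101d^{1/8}]$. Independence of the groups gives
$$\mathbb EW(W-1)\le\mu^2\Big(1+\frac1{G\pi(\theta)}\Big)^w=\mu^2(1+o(1)).$$
By Chebyshev's inequality, $\mathbb P(W=0)\le1/100+o(1)$.

**(b) These keys are new.** Some key fires at both the test point and a training point with probability at most
$$n\mu\,\pi(1)^w\le n\mu N^{-w/5}\le\mu/N=o(1).$$

**(c) No block appears by accident.** Call $B\cdot\mathbf 1\{\text{some key fires}\}$ the *ideal label* of an individual. It differs from $f(M)$ only if $\xi\ge T_i$ for some $i$. By Hoeffding's inequality, $\mathbb P(|\xi|>3d_1/4)\le e^{-d_1/8}$. So some of the $n+1$ labels is not ideal with probability at most
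$$(n+1)K\big((3/4)^b+e^{-d_1/8}\big)=o(1).$$
We may therefore work with ideal labels.

**(d) New blocks are invisible.** Set one uniformly chosen entry of $\xi$ to $1$. The resulting law has density $|m|/(d_1p)$ with respect to the law of $\xi$. The total variation distance is thus at most $\frac12\sqrt{(1-p)/(d_1p)}\le d_1^{-1/2}$. By data processing and the triangle inequality, repeating this operation $k$ times moves the law by at most $k/\sqrt{d_1}$.

Condition on the keys, on all latent variables of the training points, on the test triggers, and on the blocks whose keys fire at some training point. This determines the training masks, their ideal labels, and $W$.

Suppose that $W\ge1$ and that the keys firing at the test point are new. The ideal test label is then $B$, and the $W$ blocks are still independent and uniform. So the laws of $M$ given $B=0$ and given $B=1$ are within $Wb/\sqrt{d_1}$. Both values of $B$ have probability at least $1/4$. Any guess therefore errs with probability at least $\frac14(1-Wb/\sqrt{d_1})$.

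**Conclusion.** We have $\mu b/\sqrt{d_1}=O(d^{-1/8})$. By (a)–(d), the error probability given $\theta\le\omega$ is at least $\frac14\cdot\frac{99}{100}-o(1)\ge\frac15$. Hence $\delta\ge\omega/5$ for some instance. Finally, $w\le11\max(1,\log n/\log N)$, so
$$\omega\ge\frac1{88}\min\Big\{1,\frac{\log d\,\log N}{\sigma\log n}\Big\}.\qquad∎$$

## D Totally positive masks

### D.1 Preliminaries

A positive function on a product of ordered sets is $\mathrm{MTP}_2$ if its logarithm is supermodular. We use the following facts (Fortuin et al., 1971; Karlin and Rinott, 1980).

- Under an $\mathrm{MTP}_2$ law, monotone functions have nonnegative covariance (the FKG inequality).
- Marginals and conditionals of an $\mathrm{MTP}_2$ law are $\mathrm{MTP}_2$.
- Under such a law, the conditional expectation of a monotone function given some coordinates is monotone.

In Model 6.1, $(\theta,m)\mapsto\nu_\theta(m)$ is $\mathrm{MTP}_2$. Hence so are $\nu$ and each $\nu_\theta$. For any ordering of the features, $p_j(m_{<j},\theta)=\nu_\theta(M_j=1\mid M_{<j}=m_{<j})$ is monotone. With independent uniforms $U_j$, the recursion
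$$M_j^\theta=\mathbf 1\{U_j>1-p_j(M^\theta_{<j},\theta)\}\tag{8}$$
produces $M^\theta\sim\nu_\theta$, monotone in $(U,\theta)$. The function $\nu_\theta(m)e^{-\sigma\theta m_j}$ is also $\mathrm{MTP}_2$, so $\operatorname{logit}p_j-\sigma\theta$ is monotone. This shows that Model 6.1 is contained in Model 5.1.

Let $f$ be monotone with values in $[0,1]$. Under an $\mathrm{MTP}_2$ law, put $c_j^f(J)=\mathbb E\operatorname{Cov}(f,M_j\mid M_J)$ and $v^f(J)=\mathbb E\operatorname{Var}(f\mid M_J)$. The law of total covariance and FKG give
$$0\le c_j^f(J')\le c_j^f(J)\qquad\text{for }J\subseteq J'.\tag{9}$$

For $j\notin J$, let $p=\mathbb P(M_j=1\mid M_J)$. Let $h\in[0,1]$ be the difference between the conditional means of $f$ given $(M_J,M_j=1)$ and given $(M_J,M_j=0)$. Then $c_j^f(J)=\mathbb E\,p(1-p)h$ and $v^f(J)-v^f(J\cup\{j\})=\mathbb E\,p(1-p)h^2$. Hence
$$4\,c_j^f(J)^2\le v^f(J)-v^f(J\cup\{j\})\le c_j^f(J).\tag{10}$$

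Finally, put $\bar f(\theta)=\mathbb E_\theta f$ and $I_f(\theta)=\operatorname{Cov}_\theta(f,|M|)$. For $\theta<\theta'$, the law proportional to $\nu_\theta(m)e^{\sigma(\theta'-\theta)|m|}$ is $\mathrm{MTP}_2$, and $\nu_{\theta'}$ has a monotone density with respect to it. By FKG, $\bar f(\theta')$ is at least the mean of $f$ under this tilted law. Letting $\theta'\downarrow\theta$ gives $\bar f'\ge\sigma I_f$ almost everywhere. Since $\bar f$ is monotone,
$$\sigma\int_\theta^{\theta'}I_f\le\bar f(\theta')-\bar f(\theta)\le1.\tag{11}$$

### D.2 Monotone functions depend on few entries

**Lemma D.1.** Fix $\theta$ and an integer $k\ge1$. There is a set $J$ with $|J|\le e^{6k}$ and $\mathbb E_\theta\operatorname{Var}_\theta(f\mid M_J)\le18\Lambda I_f(\theta)/k$.

*Proof.* Work under $\nu_\theta$, and let $\zeta=1/(2k^29^k)$. Starting from $J=\emptyset$, add any $j$ with $c_j^f(J)>\zeta$ until none remains. By (10) and $\operatorname{Var}f\le1/4$, we end with $|J|\le1/(16\zeta^2)\le e^{6k}$.

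Order $J$ first in (8), and let $g(U)=f(M^\theta)$. View $g$ as a function of the binary digits of the $U_j$. Let $\partial_{j,b}g$ be $g$ minus its average over the $b$-th digit of $U_j$.

With the other uniforms fixed, $g$ is a step function of $U_j$ with a jump $h_j\ge0$ at $1-p_j$. Moreover $\mathbb E[h_jp_j(1-p_j)]=c_j^f(\{1,\dots,j-1\})$. Put $u_j=\min(p_j,1-p_j)$, so that $(1+e^\Lambda)^{-1}\le u_j\le2p_j(1-p_j)$. Flipping digit $b$ crosses the step with probability at most $2\min(2^{-b},u_j)$. Hence
$$\|\partial_{j,b}g\|_1\le\mathbb E\big[h_j\min(2^{-b},u_j)\big].$$
Also $\sum_b\min(2^{-b},u_j)\le u_j(2+\log_2(1/u_j))\le9\Lambda p_j(1-p_j)$. By (9),
$$\sum_{j,b}\|\partial_{j,b}g\|_1\le9\Lambda I_f(\theta),\qquad\|\partial_{j,b}g\|_1\le2\zeta\quad\text{for }j\notin J.$$

Bonami's inequality (O'Donnell, 2014, Chapter 9) states that the Walsh coefficients of any $\phi$ satisfy $\sum_T3^{-|T|}\hat\phi(T)^2\le\|\phi\|_{4/3}^2$. It extends to countably many digits by martingale convergence. For $|\phi|\le1$ we have $\|\phi\|_{4/3}^2\le\|\phi\|_1^{3/2}$ and $\|\phi\|_2^2\le\|\phi\|_1$.

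Since $\mathbb E[g\mid U_J]=\mathbb E[f\mid M_J]$, the quantity $v^f(J)$ is the sum of $\hat g(T)^2$ over the sets $T$ that contain a digit of some $U_j$ with $j\notin J$. Separating $|T|>k$ from $|T|\le k$ gives
$$v^f(J)\le\frac1k\sum_{j,b}\|\partial_{j,b}g\|_1+3^k\sum_{j\notin J,\,b}\|\partial_{j,b}g\|_1^{3/2}\le9\Lambda I_f(\theta)\Big(\frac1k+3^k\sqrt{2\zeta}\Big)=\frac{18\Lambda I_f(\theta)}k.\qquad∎$$

**Lemma D.2.** For $\gamma\in(0,1]$ there is a set $J$ with $|J|\le\exp(C\Lambda/(\sigma\gamma))$ and $\mathbb E_\nu\operatorname{Var}_\nu(f\mid M_J)\le\gamma$.

*Proof.* Let
$$L=\lceil18/\gamma\rceil,\qquad k=\lceil216\Lambda/(\sigma\gamma)\rceil,\qquad\rho=\lceil16L^3e^{2\Lambda}/\sigma^3\rceil.$$
If $d\le\rho$, take all the features. Assume $d>\rho$.

*Estimating the propensity.* Let $A=\rho^{-1}\sum_{j\le\rho}M_j$ and $\bar A(\theta)=\mathbb E_\theta A$. By FKG,
$$\operatorname{Var}_\theta A\le I_A(\theta)/\rho,\qquad I_A(\theta)\ge\min_j\operatorname{Var}_\theta M_j\ge e^{-\Lambda}/4.$$
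By (11), $\mathbb E(A-\bar A(\Theta))^2\le1/(\sigma\rho)$, and $\bar A$ increases at rate at least $\sigma e^{-\Lambda}/4$. Let $\hat\theta=\sup\{\theta:\bar A(\theta)\le A\}$, with $\sup\emptyset=0$. Chebyshev's inequality gives
$$\mathbb P(|\hat\theta-\Theta|>1/L)\le\frac{16L^2e^{2\Lambda}}{\sigma^3\rho}\le\frac1L.$$

*Choosing the entries.* By (11), some $u\in[0,1]$ makes the average of $I_f$ over the points $\theta_l=(l-1+u)/L$, $1\le l\le L$, at most $1/\sigma$. Let $J$ be the union of $\{1,\dots,\rho\}$ and the sets given by Lemma D.1 at these points. Its size is at most $\rho+Le^{6k}$, which is within the claimed bound.

The functions $h_l(m)=\mathbb E_{\theta_l}[f\mid M_J=m_J]$ are monotone in $l$ and $m$. Using (8), put $r_l=|f(M^{\theta_l})-h_l(M^{\theta_l})|$. Then $L^{-1}\sum_l\mathbb Er_l^2\le18\Lambda/(\sigma k)$.

*Combining them.* Let $M=M^\Theta$, $l=\lceil L\Theta\rceil$ and $\hat l=\max(1,\lceil L\hat\theta\rceil)$. Outside an event of probability at most $3/L$, we have $2\le l\le L-1$ and $|\hat l-l|\le1$. In that case
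$$f(M^{\theta_{l-1}})\le f(M)\le f(M^{\theta_{l+1}}),\qquad h_{l-1}(M^{\theta_{l-1}})\le h_{\hat l}(M)\le h_{l+1}(M^{\theta_{l+1}}).$$
Therefore
$$\big(f(M)-h_{\hat l}(M)\big)^2\le3\Big(f(M^{\theta_{l+1}})-f(M^{\theta_{l-1}})+r_{l-1}^2+r_{l+1}^2\Big).$$
The index $l$ is uniform and independent of $U$, so the first differences telescope. We obtain
$$\mathbb E\big(f(M)-h_{\hat l}(M)\big)^2\le\frac9L+\frac{108\Lambda}{\sigma k}\le\gamma.$$
Since $h_{\hat l}(M)$ is a function of $M_J$, the lemma follows. ∎

### D.3 Proof of Theorem 6.2

By Assumption 1, $f_t(m)=1-F_m(t)$ is monotone in $m$. It is nonincreasing in $t$. Under $\nu$,
$$H(J)=\int_0^1v^{f_t}(J)\,dt,\qquad c_j(J)=\int_0^1c_j^{f_t}(J)\,dt.$$

Fix $\gamma\in(0,1]$, and let $G=\lceil4/\gamma\rceil$ and $t_i=i/G$. Let $J^*$ be the union of the sets given by Lemma D.2 for the functions $f_{t_i}$, at accuracy $\gamma/4$. For $t\in[t_i,t_{i+1}]$,
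$$v^{f_t}(J^*)\le\gamma/2+2\,\mathbb E(f_{t_i}-f_{t_{i+1}}).$$
Hence $H(J^*)\le\gamma$.

Add the elements of $J^*$ to $J$ one at a time. By (9) and the right side of (10),
$$H(J)\le H(J\cup J^*)+\sum_{j\in J^*}c_j(J)\le\gamma+e^{C\Lambda/(\sigma\gamma)}\eta(J).$$
If $\eta(J)=0$, let $\gamma\downarrow0$. Otherwise take $\gamma=2C\Lambda/(\sigma\log(1/\eta(J)))$; the claim is trivial if this exceeds one. The second term then equals $\sqrt{\eta(J)}\le1/\log(1/\eta(J))$. ∎

### D.4 Proof of Theorem 6.3

**Selection.** Let $\hat J$ be the selected set. If $r=d$, then $H(\hat J)=0$. Assume $r<d$, so that $r\ge3$.

Let $\Delta$ be the maximum of $|\hat c_j(J)-c_j(J)|$ over all $j$ and all $|J|<r$. There are at most $(2d)^r$ such pairs. Summing over the cells $z$ of $M_J$,
$$c_j(J)=\mathbb E[SM_j]-\sum_z\frac{\mathbb E[S\mathbf 1_z]\,\mathbb E[M_j\mathbf 1_z]}{\mathbb E\mathbf 1_z}.$$
The map $(x,y,p)\mapsto xy/p$ is $1$-Lipschitz for the $\ell_1$ norm on $\{0\le x,y\le p\}$. So $|\hat c_j(J)-c_j(J)|$ is at most the sum of the absolute errors of the empirical means in this formula.

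By Cauchy–Schwarz, that sum has expectation at most $4\sqrt{2^r/n'}$. Changing one observation changes it by at most $7/n'$. The bounded differences inequality gives
$$\mathbb E\Delta\le C\sqrt{\frac{2^r+r\log(2d)}{n}}\le\frac C{\sqrt r}.$$

Apply (10) to the monotone function $\mathbb E[S\mid M]$. The squares of the true covariances of the $r$ selected entries sum to at most $1/16$, so one of them is at most $1/(4\sqrt r)$. At that step $\eta\le1/(4\sqrt r)+2\Delta$, and by (9) $\eta$ does not increase afterwards. Thus $\mathbb E\eta(\hat J)\le C/\sqrt r$.

By Markov's inequality, $\eta(\hat J)\le r^{-1/4}$ except with probability $Cr^{-1/4}$. Since $H\le1$, Theorem 6.2 gives
$$\mathbb EH(\hat J)\le\frac{C\Lambda}{\sigma\log\log\bar n}.\tag{12}$$

**Calibration.** Condition on $\mathrm{Sel}$. Let $F^\circ$ be the distribution function of $S$ in the cell of the test point. Let $k$ be the number of calibration points in that cell. Then $\mathbb E[1/(k+1)]\le2^r/n'$, so $k\ge\bar n^{1/4}$ except with probability $C\bar n^{-1/4}$.

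Given $k$, the empirical distribution function of the cell is uniformly within $\varepsilon/8$ of $F^\circ$, except with probability $2e^{-k\varepsilon^2/32}$ (Massart, 1990). It is at least $1-\alpha+\varepsilon/2$ at $Q=Q(M)$, and at most $1-\alpha+\varepsilon/2+1/k$ below $Q$. So, except with probability $C\varepsilon^{-2}\bar n^{-1/4}$,
$$F^\circ(t)\ge1-\alpha+\tfrac\varepsilon4\ \text{ for }t\ge Q,\qquad F^\circ(t)\le1-\alpha+\tfrac{3\varepsilon}4\ \text{ for }t<Q.$$

Suppose this holds and $M$ is not well calibrated. Then either $F_M<1-\alpha$ on $[Q,Q+\varepsilon/2]$, or $F_M\ge1-\alpha+\varepsilon$ on $[Q-\varepsilon/2,Q)$. In both cases the interval lies in $[0,1]$, and
$$\int_0^1(F_M-F^\circ)^2\ge\varepsilon^3/32.$$
Markov's inequality gives $\delta\le32\,\mathbb EH(\hat J)/\varepsilon^3+C\varepsilon^{-2}\bar n^{-1/4}$. With (12), this proves the theorem. ∎
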